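\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\mathbb{P}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\indi}[1]{1_{\{#1\}}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{Elementary Proofs of the Estimation and Projection Theorems\\
for the Proportional Likelihood Ratio Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the Z-estimators of Goldberg \& Gorfine (2019) for
the proportional likelihood ratio model are consistent and asymptotically
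normal when the response has finite support. Two of the four terms in their
estimating equation cancel exactly in every sample. What remains is a
finite-dimensional moment equation, to which the law of large numbers and the
central limit theorem apply directly. The proof also yields the existence of
the estimators and their influence functions. In addition, we prove the formula
for the projection on the nuisance tangent space without a contraction
argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the proportional likelihood ratio model of \citet{LT}, a response $Y$ and a
covariate vector $X\in\R^q$ have joint density
\begin{align}\label{eq:model}
p_{Y,X}(y,x)=\frac{\exp(\beta^\top xy)\,g(y)}{\int\exp(\beta^\top xu)\,dG(u)}\,\eta(x)\,.
\end{align}
The target of inference is $\beta\in\R^q$. The baseline distribution $G$, with
density $g$, and the covariate density $\eta$ are left unspecified. \citet{LT}
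estimated $\beta$ and $G$ by maximum likelihood. The model belongs to the class
of semi-parametric odds ratio models, for which \citet{Chen} found the
efficient score by von Neumann's alternating projections, and \citet{Osius} and
\citet{FO} studied maximum likelihood inference.

\citet{GG} gave two theorems on model~\eqref{eq:model}. Their Theorem~3
expresses the projection on the nuisance tangent space through an inverse
operator. An approximation of this projection leads to a family of estimating
equations, indexed by a function $a(y,x)$, in which $G$ is replaced by its
profile likelihood estimator. Their Theorem~6 states that, for a finitely
supported response, the resulting estimators of $\beta$ and $G$ are consistent
and asymptotically normal. Its proof, the only one we know for general $a$, has
to control nested ratios of empirical means. It uses the theory of misspecified
likelihoods, the Donsker property of several function classes, and a
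V-statistic expansion.

This work gives simpler proofs of both theorems. For the estimation theorem, we
show that the nested ratios sum to zero (Lemma~\ref{lem:cancel}), so none of
these three tools is needed. For the projection theorem, we obtain the inverse
operator from the projection, whereas the original proof builds the projection
from the inverse. This removes the claim that a certain operator is a strict
contraction, which can fail for unbounded variables. No result of \citet{GG} is
used.

Several ingredients are known. The cancellation rests on the equality of fitted
and observed margins, a classical property of log-linear models
(\citealp[Chapter~2]{Haberman}; \citealp[Eq.~3.20]{FO}). We use the multinomial
logit form of the model, as in \citet{Osius}, and the standard device of
stacking the equations for the nuisance and target parameters
\citep[Section~6]{NM}. The projection formula is an instance of the normal
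equations for a score operator \citep[Section~25.5]{vdV}. The closedness and
truncation arguments that justify it come from the theory of sums
$h(y)+f(x)$; see \citet{RT} and \citet[Lemmas~1 and~3]{ST}.

\section{Semi-parametric Analysis}\label{sec:theory}

In this section the supports of $X$ and $Y$ are arbitrary. The proof of the
estimation theorem does not depend on it.

Let $P$ be the law of $(Y,X)$ at the true values $(\beta_0,g_0,\eta_0)$. Let
$\CH$ be the space of $q$-dimensional functions in $L^2=L^2(P)$ with mean zero,
and let $\Pi$ denote orthogonal projection. Write $E_X$ and $E_Y$ for
integration against the conditional laws given $X$ and given $Y$, and put
\begin{align*}
T=I-E_X\,,\qquad \CK=E_YT\,,\qquad \CB=E_YE_X\,.
\end{align*}
The natural domain of $I-\CB$ is
\begin{align*}
\CD=\{h(Y)\,:\,E_X|h|<\infty\text{ almost surely, and }Th\in L^2\}\,.
\end{align*}
Indeed, for $h\in\CD$ the function $E_Xh=h-Th$ is integrable given $Y$, so
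$\CB h$ is defined and
\begin{align}\label{eq:KT}
(I-\CB)h=E_YTh=\CK Th\,.
\end{align}

The tangent spaces $\Lambda_1$ and $\Lambda_2$ are the closed linear spans in
$\CH$ of the scores of smooth submodels for $g$ and for $\eta$. As in
\citet{GG}, smoothness includes differentiation under the integral sign.

\begin{lemma}\label{lem:spaces}
(i) $\Lambda_1=\{Th:h\in\CD\}$. The functions $Th$ with $h(Y)$ bounded are
dense in $\Lambda_1$, and $Th=0$ only for constant $h$.
(ii) $\Lambda_2$ consists of the elements of $\CH$ that depend only on $X$.
\end{lemma}

The proof is in the Appendix. Since $E_XT=0$, the two spaces are orthogonal.
Their sum is the nuisance tangent space $\Lambda$.

\begin{thm}[{\citealp[Theorem~3]{GG}}]\label{thm:projections}
For every $a\in\CH$, the equation $(I-\CB)h=\CK a$ has a solution $h\in\CD$,
unique up to an additive constant. Denoting it by $(I-\CB)^{-1}\CK a$, we have
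\begin{align*}
&(i)\quad\Pi(a\mid\Lambda_1)=(I-\CB)^{-1}\CK a-E\{(I-\CB)^{-1}\CK a\mid X\}\,,\\
&(ii)\quad\Pi(a\mid\Lambda_2)=E(a\mid X)\,.
\end{align*}
\end{thm}

\begin{proof}
For $b\in\CH$ and bounded $h(Y)$ we have
$\langle b,Th\rangle=\langle\CK b,h\rangle$. By density, $b\perp\Lambda_1$ if
and only if $\CK b=0$. Hence, for $h\in\CD$,
\begin{align*}
Th=\Pi(a\mid\Lambda_1)\iff\CK(a-Th)=0\iff(I-\CB)h=\CK a\,,
\end{align*}
where the last step is~\eqref{eq:KT}. By Lemma~\ref{lem:spaces}, the equation
on the left has a solution, unique up to a constant. Assertion~(ii) is the
projection property of conditional expectation.
\end{proof}

Every square-integrable $h(Y)$ lies in $\CD$. Thus, whenever the inverse exists
in $L^2$, it is the one in the theorem. In general $\CD$ cannot be replaced by
$L^2$; the Appendix gives an example in normal linear regression. The series
form of the projection \citep{Chen,GG} nevertheless always holds.

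\begin{cor}\label{cor:series}
For every $a\in\CH$,
$\Pi(a\mid\Lambda^\perp)=Ta-\sum_{j=0}^\infty T\CB^j\CK a$, with convergence
in~$L^2$.
\end{cor}

This is also proved in the Appendix. Applied to the score $S_\beta=T(XY)$, it
gives the efficient score $S_{\mathrm{eff}}=\Pi(S_\beta\mid\Lambda^\perp)$.

\section{Estimation}\label{sec:estimation}

Let $\ep_n$ be the empirical measure of $n$ independent observations from $P$,
and let $y_1,\dots,y_K$ be the distinct observed responses. We treat the sample
and the population together: $\mu$ denotes either $\ep_n$ or, when
$\{y_1,\dots,y_K\}$ is the support of $Y$, the law $P$. Write
$\mu f=\int f\,d\mu$ and $w_k=\mu(Y=y_k)>0$.

Fix a function $a(y,x)$ with values in $\R^q$. For $\beta\in\R^q$ and a
probability vector $p\in\R^K$, define
\begin{align*}
S_a(x)&=\sum_{k=1}^Ka(y_k,x)\exp(\beta^\top xy_k)p_k\,,\qquad
U_a(y)=\mu\left\{\frac{a(y,X)\exp(\beta^\top Xy)}{S_1(X)}\right\},\\
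V_a(x)&=\frac1{S_1(x)}\sum_{k=1}^K\frac{U_a(y_k)}{U_1(y_k)}\exp(\beta^\top xy_k)p_k\,,
\end{align*}
where the subscript $1$ refers to the constant function. The estimating
function and the log likelihood are
\begin{align*}
m_\mu(y,x,\beta,p)&=a(y,x)-\frac{S_a(x)}{S_1(x)}-\frac{U_a(y)}{U_1(y)}+V_a(x)\,,\\
\ell_\mu(\beta,p)&=\sum_{k=1}^Kw_k\log p_k+\mu\{\beta^\top XY-\log S_1(X)\}\,.
\end{align*}
The functions $m_P$ and $m_{\ep_n}$ are called $m_a$ and $m_{n,a}$ by
\citet{GG}. Let $\widehat p(\beta)$ maximize $\ell_{\ep_n}(\beta,\cdot)$. Their
estimator $\widehat\beta$ is a root of
\begin{align}\label{eq:est}
\Psi_n(\beta)\equiv\ep_n\,m_{\ep_n}\{Y,X,\beta,\widehat p(\beta)\}=0\,,
\end{align}
and their estimator of $G$ has masses $\widehat p(\widehat\beta)$.

For positive $p$, put $\gamma_k=\log(p_k/p_K)$,
$\gamma=(\gamma_1,\dots,\gamma_{K-1})$ and $\theta=(\beta,\gamma)$. The model
probability of $y_k$ given $X=x$ is then
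\begin{align*}
\pi_k(x,\theta)=\frac{\exp(\beta^\top xy_k)p_k}{S_1(x)}
=\frac{\exp(\beta^\top xy_k+\gamma_k)}{\sum_{l=1}^K\exp(\beta^\top xy_l+\gamma_l)}\,.
\end{align*}
Conditional moments under these probabilities carry the subscript $\theta$. Let
$e=(\indi{Y=y_k})_{k<K}$, and form the column vectors
\begin{align*}
s=\begin{pmatrix}XY\\ e\end{pmatrix},\qquad
t=\begin{pmatrix}a\\ e\end{pmatrix},\qquad
\psi_\theta=\begin{pmatrix}\psi^{(1)}_\theta\\ \psi^{(2)}_\theta\end{pmatrix}
=t-E_\theta(t\mid X)\,.
\end{align*}
Given $X$, this is an exponential family with sufficient statistic $s$, so
\begin{align}\label{eq:deriv}
\frac{\partial\ell_\mu}{\partial\theta}=\mu\{s-E_\theta(s\mid X)\}\,,\qquad
\frac{\partial\psi_\theta}{\partial\theta^\top}=-\cov_\theta(t,s\mid X)\,.
\end{align}

\begin{lemma}\label{lem:cancel}
For every $\beta$, the function $\ell_\mu(\beta,\cdot)$ has a unique maximizer
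$p_\mu(\beta)$. This maximizer is positive, and its log odds
$\gamma_\mu(\beta)$ are the only solution $\gamma$ of
$\mu\psi^{(2)}_{\beta,\gamma}=0$. Moreover,
\begin{align*}
\mu\,m_\mu\{Y,X,\beta,p_\mu(\beta)\}=\mu\psi^{(1)}_{\beta,\gamma_\mu(\beta)}\,.
\end{align*}
\end{lemma}

\begin{proof}
The second term of $\ell_\mu$ is continuous on the closed simplex, and the
first tends to $-\infty$ at its boundary. (For $\mu=P$ we take $X$ bounded, as
it is in Section~\ref{sec:asymptotics}.) So the maximum is attained, and only
in the interior. By~\eqref{eq:deriv}, the gradient in $\gamma$ is
$\mu\psi^{(2)}_\theta$ and the Hessian is $-\mu\var_\theta(e\mid X)$. The
Hessian is negative definite because every $\pi_k$ is positive. Hence the
maximizer is the only stationary point.

Since the $\pi_k$ and the $w_k$ both sum to one, stationarity means that
\begin{align}\label{eq:margins}
\mu\,\pi_k(X,\theta)=w_k\,,\qquad k=1,\dots,K\,.
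\end{align}
Put $r=U_a/U_1$, so that $V_a(x)=\sum_kr(y_k)\pi_k(x,\theta)$. Then
\eqref{eq:margins} gives
\begin{align*}
\mu V_a(X)=\sum_{k=1}^Kr(y_k)w_k=\mu\,r(Y)\,.
\end{align*}
Thus the last two terms of $m_\mu$ cancel on integration. The first two are
$\psi^{(1)}_\theta$.
\end{proof}

Solving~\eqref{eq:est} is therefore the same as solving the moment equation
\begin{align}\label{eq:moment}
\ep_n\psi_\theta=0
\end{align}
for $\theta=(\beta,\gamma)$. When $a=XY$, the left side is the gradient of the
concave function $\theta\mapsto\ell_{\ep_n}$. In that case the roots are
exactly the maximum likelihood estimates of \citet{LT}, whatever the
distribution of $Y$. This explains the agreement that \citet{GG} observed in
their complete-data simulations.

\section{Asymptotic Results -- finitely supported response}\label{sec:asymptotics}

Let $Y$ have support $\{y_1,\dots,y_K\}$, with positive baseline probabilities
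$p_0$, and let $\theta_0=(\beta_0,\gamma_0)$ be the true value of $\theta$.
Almost surely, all $K$ values are observed once $n$ is large. Let $a\in L^2$;
it need not be bounded. The assumptions are those of \citet{GG}.
\begin{enumerate}
\item[(A1)] The covariate $X$ is confined to a compact set, and $\beta$ ranges
over a bounded set $\CC\subset\R^q$ whose interior contains $\beta_0$.
\item[(A2)] With $p^*(\beta)=\lim_n\widehat p(\beta)$, the function
$\Psi(\beta)=P\,m_P\{Y,X,\beta,p^*(\beta)\}$ vanishes only at $\beta_0$, and the
matrix $\Psi'(\beta_0)$ is nonsingular.
\end{enumerate}

\begin{thm}[{\citealp[Theorem~6]{GG}}]\label{thm:estimation}
Assume (A1) and (A2). Almost surely, equation~\eqref{eq:est} has a root in
$\CC$ for all large $n$. For any measurable choice $\widehat\beta$ of such
roots, $\widehat\beta\to\beta_0$ and $\widehat p(\widehat\beta)\to p_0$ almost
surely. Furthermore, $n^{1/2}(\widehat\beta-\beta_0)$ and
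$n^{1/2}\{\widehat p(\widehat\beta)-p_0\}$ are jointly asymptotically normal
with mean zero.
\end{thm}

The uniqueness in (A2) is used only on the closure of $\CC$. The original proof
uses it there as well, in concluding $\beta_n\to\beta_0$ from
$\Psi(\beta_n)\to0$. The original statement takes the existence of a root for
granted, and is covered by Parts~1--3 below.

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
Write $F_n(\theta)=\ep_n\psi_\theta$ and $F(\theta)=P\psi_\theta$, with blocks
numbered as those of $\psi_\theta$. Write $\widehat\gamma=\gamma_{\ep_n}$ and
$\gamma^*=\gamma_P$.

\medskip\noindent\textbf{Part 1: Convergence of the profile maximizer.}
By (A1), the probabilities $\pi_k(X,\theta_0)$ are bounded away from zero, so
$L(X)=\sum_k|t(y_k,X)|$ is integrable. Since $s$ is bounded, $\psi_\theta$ and
its first two derivatives in $\theta$ are bounded by a fixed multiple of
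$L(X)$. In particular, $F$ may be differentiated under the integral sign.

By the strong law, almost surely, $\ep_nL$ and the frequencies of the $y_k$
converge to their means, and $(F_n,F_n')\to(F,F')$ at every rational $\theta$.
Fix such a sample path. As $\ep_nL$ is bounded, $F_n$ and $F_n'$ are Lipschitz
uniformly in $n$. Hence
\begin{align}\label{eq:uniform}
F_n\to F\quad\text{and}\quad F_n'\to F'\quad\text{uniformly on bounded sets.}
\end{align}

By (A1) again, there is a constant $c$ such that
$e^{\gamma_k-c|\beta|}\pi_K\le\pi_k\le e^{\gamma_k+c|\beta|}\pi_K$. Averaging
over the sample and using~\eqref{eq:margins}, we get
\begin{align*}
\left|\widehat\gamma_k(\beta)-\log\frac{\ep_n(Y=y_k)}{\ep_n(Y=y_K)}\right|\le c|\beta|\,.
\end{align*}
Let $\beta_n\to\beta$, possibly along a subsequence. Then
$\widehat\gamma(\beta_n)$ is bounded, and by~\eqref{eq:uniform} each of its
limit points solves $F^{(2)}(\beta,\gamma)=0$. By Lemma~\ref{lem:cancel} the
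only solution is $\gamma^*(\beta)$, so
\begin{align}\label{eq:profile}
\widehat\gamma(\beta_n)\to\gamma^*(\beta)\,.
\end{align}
Taking $\beta_n\equiv\beta$ shows that $p^*(\beta)$ exists and equals
$p_P(\beta)$. Lemma~\ref{lem:cancel} now gives
\begin{align}\label{eq:reduced}
\Psi_n(\beta)=F_n^{(1)}\{\beta,\widehat\gamma(\beta)\}\,,\qquad
\Psi(\beta)=F^{(1)}\{\beta,\gamma^*(\beta)\}\,.
\end{align}

\medskip\noindent\textbf{Part 2: Consistency.}
By \eqref{eq:uniform}--\eqref{eq:reduced}, every limit point of the bounded
sequence $\widehat\beta$ is a zero of $\Psi$. So $\widehat\beta\to\beta_0$ by
(A2). Since $F(\theta_0)=0$, we have $\gamma^*(\beta_0)=\gamma_0$, and
\eqref{eq:profile} gives
$\widehat\theta\equiv\{\widehat\beta,\widehat\gamma(\widehat\beta)\}\to\theta_0$.
Hence also $\widehat p(\widehat\beta)\to p_0$.

\medskip\noindent\textbf{Part 3: Normality.}
Let $J=-F'(\theta_0)=E\cov(t,s\mid X)$, with blocks $J_{ij}$. The block
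$J_{22}=E\var(e\mid X)$ is positive definite. By the implicit function theorem,
$\gamma^*$ has derivative $-J_{22}^{-1}J_{21}$ at $\beta_0$, so
by~\eqref{eq:reduced},
\begin{align*}
-\Psi'(\beta_0)=J_{11}-J_{12}J_{22}^{-1}J_{21}\equiv M\,.
\end{align*}
Thus $\det J=\det J_{22}\det M\ne0$ by (A2). Since $F_n(\widehat\theta)=0$,
\begin{align*}
F_n(\theta_0)=J_n(\widehat\theta-\theta_0)\,,\qquad
J_n=-\int_0^1F_n'\{\theta_0+u(\widehat\theta-\theta_0)\}\,du\,,
\end{align*}
and $J_n\to J$ almost surely by~\eqref{eq:uniform} and Part~2. The vector
$\psi_{\theta_0}=t-E(t\mid X)$ has mean zero and finite variance. By the
central limit theorem,
\begin{align}\label{eq:linear}
n^{1/2}(\widehat\theta-\theta_0)=J^{-1}n^{1/2}\ep_n\psi_{\theta_0}+o_p(1)
\end{align}
has a mean-zero Gaussian limit. As $p$ is a smooth function of $\gamma$, the
delta method gives the joint limit for
$\{\widehat\beta,\widehat p(\widehat\beta)\}$.

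\medskip\noindent\textbf{Part 4: Existence of a root.}
Choose a closed ball about $\theta_0$, of radius $\delta>0$, on which
$\beta\in\CC$ and $\|I+J^{-1}F'\|\le1/4$. By~\eqref{eq:uniform}, for large $n$
the map $\theta\mapsto\theta+J^{-1}F_n(\theta)$ is $1/2$-Lipschitz on the ball
and moves its center by at most $\delta/2$. It therefore maps the ball into
itself and has a fixed point. This point solves~\eqref{eq:moment}, so its first
component solves~\eqref{eq:est}.
\end{proof}

The function $m_P$ was designed as an approximation to a projection on
$\Lambda^\perp$. The influence function of $\widehat\beta$ involves the exact
projection.

\begin{cor}\label{cor:influence}
Let $\widetilde a=\Pi(a-Ea\mid\Lambda^\perp)$. Under (A1) and (A2),
$\widehat\beta$ has influence function
$\{E(\widetilde aS_{\mathrm{eff}}^\top)\}^{-1}\widetilde a$. For $a=XY$ this is
the efficient influence function.
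\end{cor}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:spaces}]
We argue one coordinate at a time. A score for $\eta$ is a mean-zero function
of $X$. Every bounded such function $\alpha$ is the score of
$\eta_\tau\propto\eta_0\exp(\tau\alpha)$, and taking the closure proves~(ii).

By~\eqref{eq:model}, a submodel $g_\tau$ has score $Th$, where
$h=\partial_\tau\log g_\tau|_{\tau=0}\in\CD$. For bounded $h$, the submodel
$g_\tau\propto g_0\exp(\tau h)$ has score $Th$. The first two claims of~(i)
therefore follow once $T\CD$ is shown to be the closure of
$\{Th:h(Y)\text{ bounded}\}$.

Let $h\in\CD$, and let $c_m(z)=\max\{-m,\min(z,m)\}$. The functions
$c_m(h)-c_m(E_Xh)$ converge pointwise to $Th$. They are dominated by $|Th|$
because $c_m$ is $1$-Lipschitz, so they converge in $L^2$. Applying $T$ gives
$Tc_m(h)\to Th$.

Conversely, let $Th_m=h_m(Y)-f_m(X)\to u$ in $L^2$, with $h_m$ bounded and
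$f_m=E_Xh_m$. Pass to an almost surely convergent subsequence.
By~\eqref{eq:model}, $P$ has the same null sets as the product of $G_0$ and the
law of $X$. By Fubini's theorem there is then an $x_0$ such that
$h_m(Y)-f_m(x_0)$ converges almost surely to a finite limit $h(Y)$. By
subtraction, $f_m(X)-f_m(x_0)$ converges almost surely to some $f(X)$, and
$u=h(Y)-f(X)$. Now $E_X|h|\le E_X|u|+|f|<\infty$, and $E_Xu=0$ gives $f=E_Xh$.
So $h\in\CD$ and $u=Th$.

Finally, if $Th=0$, then $h(y)=(E_Xh)(x)$ almost everywhere for the same
product measure. This forces $h$ to be constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:series}]
We use the usual spectral argument for alternating projections. The operator
$A=T\CK=TE_YT$ is self-adjoint on $\CH$, with spectrum in $[0,1]$. Since
$\langle Ab,b\rangle=\|\CK b\|^2$, its kernel is $\ker\CK=\Lambda_1^\perp$.
By~\eqref{eq:KT}, $T\CB h=(I-A)Th$ for square-integrable $h(Y)$, so
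\begin{align*}
\sum_{j=0}^{N-1}T\CB^j\CK a=\sum_{j=0}^{N-1}(I-A)^jAa=a-(I-A)^Na\,.
\end{align*}
By the spectral theorem, $(I-A)^Na\to\Pi(a\mid\ker A)$. The sum thus tends to
$\Pi(a\mid\Lambda_1)$. Subtract it from $Ta=a-\Pi(a\mid\Lambda_2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:influence}]
We have $\psi_{\theta_0}=Tt$ and $J=E\{Tt\,(Ts)^\top\}$. The first block row of
$J^{-1}$ is $M^{-1}(I,-J_{12}J_{22}^{-1})$. By~\eqref{eq:linear}, the influence
function is $M^{-1}(Ta-J_{12}J_{22}^{-1}Te)$. The factor in parentheses is the
residual from the linear regression of $Ta$ on $Te$. It equals $\widetilde a$,
because by Lemma~\ref{lem:spaces} the space $\Lambda_1$ consists of the linear
images of $Te$. Finally,
$M=E(\widetilde aS_\beta^\top)=E(\widetilde aS_{\mathrm{eff}}^\top)$, and
$\widetilde a=S_{\mathrm{eff}}$ when $a=XY$.
\end{proof}

\paragraph{An example in which $\CB$ is not a strict contraction.}
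This example is not needed for any proof above. It explains the domain used in
Theorem~\ref{thm:projections}. Take $q=1$, $\beta_0=1$ and $G_0$ standard
normal, so that $Y=X+\varepsilon$ with $\varepsilon$ standard normal and
independent of $X$. Let $Q(x)\equiv P(X>x)=\max(x,1)^{-5}$. For $m\ge1$ the
ratio $Q(m-\varepsilon)/Q(m)$ is at most $(1+|\varepsilon|)^5$, and it tends to
one as $m\to\infty$. For $h_m=\indi{Y>m}$, dominated convergence gives
$\var(h_m)\sim Q(m)$ and
\begin{align*}
\|Th_m\|^2\le E(h_m-\indi{X>m})^2=E|Q(m-\varepsilon)-Q(m)|=o\{Q(m)\}\,.
\end{align*}
So $T$ is injective, but not bounded below, on the mean-zero square-integrable
functions of $Y$. Since $\langle h,\CB h\rangle=\|h\|^2-\|Th\|^2$, the operator
$\CB$ has norm one on this space. By the open mapping theorem, the image of the
space under $T$ is not closed, and so it omits some $a\in\Lambda_1$. For this
$a$, Theorem~\ref{thm:projections} shows that $(I-\CB)h=\CK a$ has a solution
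in $\CD$ but none in $L^2$.

\end{document}
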